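\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\tO}{\widetilde O}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\gap}{\mathcal C_{\mathrm{gap}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Provably Safe Reinforcement Learning in Low-Rank MDPs:\\ The Optimal Trade-off between Regret and Step-wise Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}

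\begin{document}
\maketitle

\begin{abstract}
We study safe reinforcement learning with step-wise violation constraints in low-rank MDPs with unknown features. The state space is arbitrarily large, no safe action or policy is known, and some states may have no safe action. For rank $d$, $A$ actions, horizon $H$, a model class $\cM$ and $T$ steps, our algorithm SCS has regret $\tO(\gamma T+dAH^4\log|\cM|/\gamma)$ and violation $\tO(dAH^5\log|\cM|/(\gamma\gap))$. Here $\gamma$ is a free parameter and $\gap$ is the cost gap, which equals one for binary failures. Thus an agent can stay within any fixed distance of the best safe return while failing only $O(\log^2T)$ times. A lower bound shows that, for binary failures, the optimal regret $R$ and violation $C$ satisfy $R\cdot C=\widetilde\Theta(dAT\log|\cM|)$ up to powers of $H$, for all $R$ from order $\sqrt T$ to order $T$. Tabular MDPs have no such trade-off. We also give a reward-free algorithm that returns, for every reward, an $\varepsilon$-optimal policy with failure probability at most $\varepsilon'$. Its number of failures during exploration is polylogarithmic in $1/\varepsilon'$ and nearly optimal in $d$, $A$, $\log|\cM|$ and $\varepsilon$.
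\end{abstract}

\section{Introduction}

A robot that is not told what is dangerous has to fail a few times before it can act safely. Ordinary episodes are cheap and failures are not, so the first question about such a learner is how many failures it needs.

Xiong, Du and Huang \cite{xiong} formalized this question as reinforcement learning (RL) with \emph{step-wise violation constraints}. In their model a policy is feasible only if it avoids unsafe states with probability one. No safe action is given, and a harmless-looking state may already be a dead end. For tabular MDPs they obtained $\tO(\sqrt T)$ regret, together with a violation that is polylogarithmic in $T$ when unsafe costs exceed the threshold by a gap. That violation is polynomial in the number of states. It therefore says nothing about the motivating applications, such as driving and robot control, where states are images or sensor readings and are never seen twice.

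The standard model for these applications is the \emph{low-rank MDP}, whose features must be learned \cite{flambe,repucb}. We know of no violation bound below $\sqrt T$ in this model that holds without a strictly feasible policy, even when there is no reward to collect. A constraint that allows no failures has no strictly feasible policy. The difference between $\sqrt T$ and $\log T$ matters here. A learner with $\sqrt T$ violation may need about a million failures to bring its failure rate down to one in a million.

There are two obstacles to a better bound. First, a failure may refute only one of a huge number of models, so neither optimism nor posterior sampling learns enough from each failure. Second, the natural remedy of ignoring advice that few models support can lead the agent to states where no other advice is available.

We overcome both with a \emph{consensus} procedure. It merges the safe policies of many candidate models into one policy, after deleting the models that lead to such states. Each deletion may force further deletions, and we use the rank to show that this cascade is short. The risk of the merged policy is then \emph{linear} in the squared Hellinger error of the candidates. The usual simulation argument gives the square root of that error, which is the source of $\sqrt T$.

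Our contributions are as follows. We state them here for binary failures.
\begin{itemize}[leftmargin=*]
\item We give an algorithm, SCS, that attains any regret $R$ above $\tO(\sqrt{dAH^4T\log|\cM|})$ with violation $\tO(dAH^5\log|\cM|\cdot T/R)$ (Theorem~\ref{thm:main}). The bounds do not depend on the number of states or on the smallest transition probability. They extend to problems in which every policy has some risk.
\item We prove that regret $R$ requires violation $\widetilde\Omega(dAH\log|\cM|\cdot T/R)$ (Theorem~\ref{thm:lower}). This determines the whole trade-off up to logarithms and powers of $H$. We also show that low rank cannot be weakened to bounded coverability (Theorem~\ref{thm:cover}).
\item We give a reward-free algorithm whose output is $\varepsilon$-optimal and fails with probability at most $\varepsilon'$, for all rewards at once. Its violation during exploration is $\tO(dAH^7\log|\cM|/\varepsilon)$, where $\varepsilon'$ appears only inside logarithms (Theorem~\ref{thm:rfe}).
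\end{itemize}

\section{Related Work}

\paragraph{Safe RL.} The tabular results of \cite{xiong} were refined to variance-dependent bounds in \cite{zuo}. With known linear features, zero violation is possible given safe actions \cite{amani} or a safe subgraph \cite{shi}. Without this knowledge, \cite{wei,nguyen,zzhou} obtain $\tO(\sqrt T)$ regret and violation in linear MDPs. For unknown features, \cite{czhou,kliu} study constraints on expected cumulative cost, and \cite{huang} studies reward-free exploration with a known, strictly safe baseline policy.

\paragraph{Small-loss bounds.} Without rewards, our problem is regret minimization when the best policy has zero loss. Fast rates are known for contextual bandits \cite{myga,fk} and under eluder-type conditions \cite{wang,localise}. For low-rank MDPs, \cite{wang} gives a fast PAC rate using uniformly random exploratory actions, which may fail in a constant fraction of the episodes.

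\paragraph{Techniques.} Product trade-offs between two kinds of mistakes go back to apple tasting \cite{hll}. We raise the weights of ignored experts, as Chase and Mehalel \cite{chase} do for that problem. The likelihood update and the Cauchy--Schwarz decoupling step follow optimistic posterior sampling \cite{mops}. Suppressing minority advice is an idea from small-loss bandits \cite{myga}, and a cascade of removals appears in \cite{lst} for feedback graphs. Lemma~\ref{lem:volume} is a geometric form of the potential in \cite[Lemma 3]{zzhou}. The main new ingredient is the consensus procedure and its guarantee, Lemma~\ref{lem:consensus}.

\section{The Safe MDP Model}

\textbf{Episodic MDP.} The state space $\cS$ is finite but arbitrarily large, and $|\cA|=A$. There are $K$ episodes of length $H$, each starting at $s_1$, and $T=HK$. A \emph{model} $M$ consists of transition kernels $P^M_h(s'\mid s,a)$ for $h<H$ and costs $c^M_h(s,a)\in[0,1]$ for $h\le H$. The true model $M^*$ is unknown. As in \cite{xiong}, the reward $r_h(s,a)\in[0,1]$ is known. Policies are Markov and may be randomized. Let $q_h^{\pi,M}$ be the law of $(s_h,a_h)$ under $\pi$ in $M$, and let $V^{\pi,M}=\sum_h\ip{q_h^{\pi,M}}{r_h}$. We omit the superscript $M$ when $M=M^*$.

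\textbf{Safety Constraint.} At step $h$ the agent observes $z_h=c_h(s_h,a_h)+\zeta_h$, where $\zeta_h$ is independent, zero-mean, $1$-sub-Gaussian noise. The step is unsafe if $c_h(s_h,a_h)$ exceeds a known threshold $\tau\in[0,1]$. Put $g_h^M=(c_h^M-\tau)_+^2$. The step-wise violation of \cite{xiong} and its squared version are
\[
C(K)=\sum_{k,h}\big(c_h(s_h^k,a_h^k)-\tau\big)_+,\qquad C_2(K)=\sum_{k,h}g_h(s_h^k,a_h^k).
\]
We bound $C_2$. If $\gap$ is the smallest positive value of $c_h(s,a)-\tau$, then
\begin{equation}\label{eq:convert}
C(K)\le\min\big\{C_2(K)/\gap,\ \sqrt{T\,C_2(K)}\big\}.
\end{equation}
We speak of \emph{binary failures} when costs lie in $\{0,1\}$ and $\tau=0$. In that case $C=C_2$ counts the unsafe steps.

The \emph{risk} of a policy is $\rho^M(\pi)=\sum_h\ip{q_h^{\pi,M}}{g_h^M}$. For a known tolerance $\beta\ge0$, the feasible set is $\Pi^M=\{\pi:\rho^M(\pi)\le\beta\}$. Our main case is $\beta=0$, the setting of \cite{xiong}, in which feasible policies are safe almost surely.

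\textbf{Learning Objective.} Let $V^*=\max_{\pi\in\Pi}V^\pi$, and let $\pi^k$ be the policy of episode $k$. The goal is to keep small both the violation and the regret
\[
R(K)=\sum_{k=1}^K(V^*-V^{\pi^k})_+.
\]
The positive part prevents reward earned unsafely from offsetting losses in other episodes.

\textbf{Notation.} The norm $\|\cdot\|$ is the $\ell_1$ norm. For a function $y$ on $\cS\times\cA$, write $y(s)=\sum_ay(s,a)$ and $(yP)(s')=\sum_{s,a}y(s,a)P(s'\mid s,a)$. Two models are compared through
\[
D_h(M,N)(s,a)=\sum_{s'}\Big(\sqrt{P^M_h(s'\mid s,a)}-\sqrt{P^N_h(s'\mid s,a)}\Big)^2+\big(c^M_h(s,a)-c^N_h(s,a)\big)^2,
\]
where the sum is absent for $h=H$. This quantity is at most $3$ and is convex in each model. Its square root satisfies the triangle inequality and bounds the total variation distance $\TV_h(M,N)(s,a)$ between the two transitions. The notation $O(\cdot)$ hides only absolute constants, and $\tO(\cdot)$ also hides logarithms of $d,A,T$ and $1/\delta$. Throughout,
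\[
\iota=\log(3|\cM|/\delta),\qquad \ell=\log_2(12T),\qquad \Gamma=dAH^5\iota\ell^2 .
\]

\section{Safe RL in Low-Rank MDPs}

\subsection{Assumptions and Problem Features}

\begin{assumption}[Low rank and feasibility]\label{ass}
The agent knows a finite class $\cM$ that contains $M^*$. For all $M\in\cM$ and $h<H$, the $(\cS\times\cA)\times\cS$ matrix $P_h^M$ has rank at most $d$. The true model has a feasible policy.
\end{assumption}

Equivalently, the transitions are linear in $d$ features that may differ from model to model. We need no norm bounds and no reachability condition. Models with no feasible policy can be discarded, so we assume that every $\Pi^M$ is nonempty.

The following example shows the first obstacle. The agent sees one of $n=\sqrt K$ equally likely contexts. One action is always safe and earns nothing. The other earns a reward in one unknown context and fails in all the rest. There are $n$ models, and the rank is constant. Playing the optimal policy of any one candidate model is a bet on one context. Each failure refutes one candidate, so optimism and posterior sampling both suffer order $\sqrt K$ failures. Yet in every context almost all the candidates agree that the risky action fails.

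This suggests ignoring a model wherever it is an outlier. In an MDP that is not enough, because the policy of a model may lead to a state that only outliers visit. The other models give no safe advice there. Such a model must be removed from the start. Its removal takes support away from other states, and may leave those states to outliers in turn.

\subsection{Algorithm SCS}

\textbf{S}afe \textbf{C}onsensus \textbf{S}ampling (SCS) has an inner procedure, which builds one policy from a distribution over models, and an outer loop, which maintains the distribution.

The inner procedure receives a distribution $\nu$ on $\cM$, a policy $\pi^M\in\Pi^M$ for each model, and a tolerance $\alpha\in(0,1/2]$. Let $\bar M$ be the \emph{mean model}, with kernels $\bar P_h=\EE_\nu P_h^M$ and costs $\EE_\nu c_h^M$. It need not have low rank. Set
\[
L=8dAH^2\ell^2/\alpha,\qquad u_h=\EE_{M\sim\nu}D_h(M,\bar M).
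\]
The \emph{outliers} at state $s$ and step $h$ are
\begin{equation}\label{eq:outlier}
O_h(s)=\{M: D_h(M,\bar M)(s,a)>L\,u_h(s,a)\text{ for some }a\}.
\end{equation}
Markov's inequality gives $\nu(O_h(s))\le A/L$. We run each $\pi^M$ in the mean model and stop it as soon as $M$ is an outlier. Its arriving flow $x^M$ and continuing flow $y^M$ are
\begin{equation}\label{eq:flow}
x_1^M=\II_{s_1},\qquad y_h^M(s,a)=x_h^M(s)\,\pi_h^M(a\mid s)\,\II\{M\notin O_h(s)\},\qquad x_{h+1}^M=y_h^M\bar P_h.
\end{equation}
A set of models in a superscript denotes a weighted sum, for example $x_h^G=\sum_{M\in G}\nu(M)x_h^M$. The disagreement met by $G$ is $I(G)=\sum_h\ip{y_h^G}{u_h}$.

Algorithm~\ref{alg:consensus} deletes outliers wherever they carry too much of the arriving flow. It measures that flow with the kernel of one typical model $N$, so that the measured flows lie in a space of dimension at most $d$.

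\begin{algorithm}[ht]
\caption{Consensus$(\nu,\{\pi^M\},\alpha)$}\label{alg:consensus}
\begin{algorithmic}[1]
\STATE Compute \eqref{eq:outlier} and \eqref{eq:flow}. Let $G$ be the support of $\nu$.
\REPEAT
\STATE Set $G_0=G$. Choose $N\in\cM$ minimizing $\sum_h\ip{y_h^{G_0}}{D_h(N,\bar M)}$.
\STATE Set $\hat x_1^M=x_1^M$ and $\hat x_{h+1}^M=y_h^MP_h^N$ for all $M$ and $h<H$.
\WHILE{some $(h,s)$ has $\hat x_h^{G\cap O_h(s)}(s)>\frac1{8H}\big(\hat x_h^G(s)+\frac1K\hat x_h^{G_0}(s)\big)$}
\STATE Replace $G$ by $G\setminus O_h(s)$.
\ENDWHILE
\UNTIL{$I(G_0)\le2I(G)+1/K$}
\STATE Return $\pi_h(a\mid s)=y_h^G(s,a)/y_h^G(s)$, with any action where $y_h^G(s)=0$.
\end{algorithmic}
\end{algorithm}

The outer loop is Algorithm~\ref{alg:scs}. It applies the procedure to the models that promise the most reward. A small group is followed only if its promise is large enough, and small groups of high value have their weights boosted. After episode $k$ the weights become
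\begin{equation}\label{eq:update}
p_{k+1}(M)\propto p_k(M)\,e^{\eta b_k(M)}\lambda_k(M),
\end{equation}
where $b_k$ is the boost and
\[
\lambda_k(M)=\prod_{h<H}P_h^M(s_{h+1}^k\mid s_h^k,a_h^k)^{1/4}\prod_{h\le H}\exp\Big(-\tfrac18\big(z_h^k-c_h^M(s_h^k,a_h^k)\big)^2\Big).
\]

\begin{algorithm}[ht]
\caption{SCS$(\gamma)$}\label{alg:scs}
\begin{algorithmic}[1]
\STATE Let $p_1$ be uniform on $\cM$ and $\eta=\min\{1,\iota/(K\gamma\log(e/\gamma))\}$.
\STATE For each $M$, let $\pi^M$ maximize $V^{\pi,M}$ over $\Pi^M$, and let $v_M$ be the maximum.
\FOR{$k=1,\dots,K$}
\STATE On the support of $p_k$, set $w_k(M)=p_k\{M':v_{M'}\ge v_M\}$ and $b_k(M)=\min\{1,\gamma/w_k(M)\}$.
\STATE Choose $M_k$ in the support maximizing $v_M-\gamma H/w_k(M)$.
\STATE Let $\nu_k$ be $p_k$ conditioned on $\{M:v_M\ge v_{M_k}\}$, and let $\alpha_k=\gamma/(4w_k(M_k))$.
\STATE Play $\pi^k=\text{Consensus}(\nu_k,\{\pi^M\},\alpha_k)$ and update by \eqref{eq:update}.
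\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\gamma\in(0,1]$. With probability at least $1-\delta$, SCS satisfies
\[
R(K)=O\Big(\gamma T\log\frac e\gamma+\frac{dAH^4\iota}{\gamma}\Big),\qquad
C_2(K)=O\Big(\beta K+\frac{dAH^5\iota\ell^2}{\gamma}\Big).
\]
In particular, $C(K)=O\big(\Gamma/(\gamma\gap)\big)$ when $\beta=0$.
\end{theorem}

For fixed $\gamma$ and $\beta=0$, the violation grows at most as $\log^2T$. At the other end, $\gamma=\sqrt{dAH^4\iota/T}$ gives regret $\tO(\sqrt{dAH^4\iota T})$. The gap concerns only the immediate cost, so an action may lead to a dead end with an arbitrarily small probability. Some gap is needed to go below $\sqrt T$, by the tabular lower bound of \cite{xiong}. Without one, \eqref{eq:convert} still gives $C(K)=O(\sqrt{\Gamma T/\gamma})$.

We now describe the analysis. The error of a distribution $\nu$ along a policy $\pi$ is
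\[
\Err(\nu,\pi)=\EE_{M\sim\nu}\sum_h\ip{q_h^\pi}{D_h(M,M^*)}.
\]
Let $\mu_1=\II_{s_1}$ and $\mu_{h+1}(s')=\max_{s,a}P_h(s'\mid s,a)$. Lemma~\ref{lem:envelope} shows that $\|\mu_h\|\le d$.

\begin{lemma}[Consensus]\label{lem:consensus}
Let $\pi$ be the output of Algorithm~\ref{alg:consensus}. Put $\bar q_h=q_h^{\pi,\bar M}$ and $E=\Err(\nu,\pi)$.
\begin{enumerate}[label=(\roman*)]
\item $\rho(\pi)\le64\beta+O(dAH^4\ell^2E/\alpha+H/K)$.
\item There are functions $0\le\tilde y_h^M(s,a)\le\mu_h(s)$ such that, for every $h$,
\[
\EE_\nu\tilde y_h^M\le\bar q_h,\qquad \EE_\nu\big\|(q_h^{\pi^M,M}-\tilde y_h^M)_+\big\|\le2\alpha+34H\sqrt{dAE}.
\]
\item $V^\pi\ge\EE_\nu V^{\pi^M,M}-4\alpha H-O(dAH^3E/\alpha)$.
\end{enumerate}
\end{lemma}

The flows deleted at a given step generate a convex body in at most $d$ dimensions. Each deletion shrinks this body by a fixed factor, so the deletions remove weight at most $\alpha$ in total. Afterwards, outliers carry at most a $1/(2H)$ share of the flow at each state, up to an error of order $I(G)+1/K$. Handing their share to the remaining models inflates the flow by only a constant factor over $H$ steps, and a constant multiple of zero risk is still zero. This gives (i). The outer loop keeps $\sum_k\Err(p_k,\pi^k)=O(H\iota)$, and the boost ensures that $M^*$ is not ignored for long. The proofs are in Appendix~\ref{app:main}.

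\section{Lower Bounds}

The factor $dA\log|\cM|/\gamma$ in Theorem~\ref{thm:main} is necessary. Both results of this section use $\beta=0$ and noiseless binary failures that depend only on the state.

\begin{theorem}\label{thm:lower}
Let $d,A\ge3$, $H\ge2\lceil\log_2d\rceil+4$, $n\ge1$, $m\ge25$ and $K\ge400dnm$ be integers. There is a class $\cM$ satisfying Assumption~\ref{ass}, with known costs and $\log|\cM|=O(m\log(AK))$, with the following property. Every algorithm that has $\EE[C(K)]\le dAHnm/400$ on all models in $\cM$
\begin{enumerate}
\item has $\EE[R(K)]\ge T/(8n)$ on some model, even without the positive parts in $R(K)$; and
\item on some model, fails with probability more than $1/10$ to output, after $K$ episodes, a policy with $V^\pi\ge V^*-H/(8n)$ and $\rho(\pi)\le1/(400dnm)$.
\end{enumerate}
\end{theorem}

For binary failures, let $C^\star(R)$ be the least worst-case expected violation of an algorithm with worst-case expected regret at most $R$, on the hardest class with the given parameters. Take $\delta=1/T$ in Theorem~\ref{thm:main}, and $n$ of order $T/R$ in Theorem~\ref{thm:lower}. For all $R$ from $\tO(\sqrt{dAH^4T\log|\cM|})$ to $T/16$, with $\log|\cM|$ at least a constant times $\log(AK)$, we obtain
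\[
\widetilde\Omega\big(dAH\,T\log|\cM|\big)\ \le\ R\cdot C^\star(R)\ \le\ \tO\big(dAH^5\,T\log|\cM|\big).
\]
Thus the tabular combination of $\sqrt T$ regret and logarithmic violation is impossible once the features are unknown, already at rank three.

A common route to $\sqrt T$ bounds in low-rank MDPs uses the rank only to bound the \emph{coverability} $\max_h\sum_{s,a}\max_\pi q_h^\pi(s,a)$ \cite{xie}. That route cannot prove Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:cover}
Let $H\ge3$ and $K=4^{H-2}$. There is a class of $\sqrt K$ feasible models, with two actions and coverability at most $4$, such that every algorithm has $\EE[C(K)]\ge\sqrt K/8$ on some model, whatever its regret.
\end{theorem}

\section{Safe Reward-Free Exploration in Low-Rank MDPs}

\subsection{Formulation}

In the reward-free problem of \cite{xiong}, the agent explores for $K$ episodes and sees only states and cost signals. It is then given a reward function and must return a policy that is nearly optimal and nearly safe. We take $\beta=0$. We also separate the accuracy $\varepsilon$ of the value from the permitted risk $\varepsilon'$, since in applications $\varepsilon'$ is far smaller than $\varepsilon$.

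\subsection{Algorithm SRF-CS}

In \textbf{S}afe \textbf{R}eward-\textbf{F}ree \textbf{C}onsensus \textbf{S}ampling (Algorithm~\ref{alg:rfe}), each model proposes its feasible policy that past exploration covers worst. Its boost is the uncovered mass. Planning is then restricted to policies whose occupancy is dominated by a multiple of the exploration occupancy.

\begin{algorithm}[ht]
\caption{SRF-CS$(\gamma)$}\label{alg:rfe}
\begin{algorithmic}[1]
\STATE Let $p_1$ be uniform, $\eta=\iota/(\gamma K)$, $B=dA/\gamma$ and $\bar Q^1=0$.
\FOR{$k=1,\dots,K$}
\STATE Set $b_k(M)=\max_{\pi\in\Pi^M}\frac1H\sum_h\|(q_h^{\pi,M}-\bar Q_h^k)_+\|$, and let $\pi^M$ be a maximizer.
\STATE Play $\pi^k=\text{Consensus}(p_k,\{\pi^M\},\gamma)$ and update by \eqref{eq:update}.
\STATE Set $\bar Q^{k+1}=\bar Q^k+\frac BK\bar q^k$, where $\bar q^k$ is the occupancy of $\pi^k$ in the mean model of $p_k$.
\ENDFOR
\STATE Let $\hat M\in\cM$ maximize $\prod_k\lambda_k(M)$, and set $\hat Q=\frac BK\sum_kq^{\pi^k,\hat M}$.
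\STATE Given $r$, return $\hat\pi$ maximizing $V^{\pi,\hat M}$ over $\hat\Pi=\{\pi:q_h^{\pi,\hat M}\le4\hat Q_h\text{ for all }h\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rfe}
Let Assumption~\ref{ass} hold with $\beta=0$. Let $\gamma\in(0,1/2]$ and $K\ge12000\,dAH^3\iota/\gamma^3$. With probability at least $1-\delta$, SRF-CS has $C_2(K)=O(\Gamma/\gamma)$ and, for all reward functions simultaneously,
\[
V^*-V^{\hat\pi}\le O(\gamma H^2),\qquad \rho(\hat\pi)=O\Big(\frac{dA\,\Gamma}{\gamma^2K}\Big).
\]
\end{theorem}

Take $\gamma$ of order $\varepsilon/H^2$. Then $K=\tO\big(dAH^9\iota/\varepsilon^3+d^2A^2H^9\iota/(\varepsilon^2\varepsilon')\big)$ episodes give $\varepsilon$-optimal policies of risk at most $\varepsilon'$, and $C_2(K)=\tO(dAH^7\iota/\varepsilon)$. A stricter safety requirement therefore costs more episodes but almost no additional failures. By part~2 of Theorem~\ref{thm:lower}, this violation is optimal for small $\varepsilon'$, up to logarithms and powers of $H$, even if the reward is known in advance. We do not claim that the number of episodes is optimal.

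\subsection{Analysis for Algorithm SRF-CS}

The true occupancies lie below an envelope of total mass $dA$, so the consensus policies cannot keep finding uncovered mass. The boost carries this conclusion from the average model to $M^*$. Hence every feasible policy is covered up to mass $O(\gamma H)$. Rerouting that mass gives a policy in $\hat\Pi$ of nearly the same value. Every policy in $\hat\Pi$ inherits the small average risk of the exploration phase, multiplied by $O(B)$. The details are in Appendix~\ref{app:rfe}.

\section{Conclusion}

We determined the trade-off between regret and step-wise violation in low-rank MDPs with binary failures, up to logarithms and powers of $H$. A very small failure rate can be learned from polylogarithmically many failures. What costs failures is accuracy in the reward, at a rate of $1/\varepsilon$.

The results are statistical. SCS runs in time polynomial in $|\cM|$, $|\cS|$, $A$ and $T$, and we make no efficiency claim for SRF-CS. Oracle-efficient algorithms remain open, as does the optimal dependence on $H$ and $\gap$.

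\appendix

\section{Proofs of Main Results}\label{app:main}

We repeatedly use two facts. A Markov kernel does not increase the norm of a positive part: $\|((y-y')P)_+\|\le\|(y-y')_+\|$. Also, for $a,b\ge0$,
\begin{equation}\label{eq:two}
a\le2b+2(\sqrt a-\sqrt b)^2.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:consensus}}

Let $G$ be the final set of Algorithm~\ref{alg:consensus}, and put $I=I(G)$. Let $o_h(s)=x_h^{G\cap O_h(s)}(s)$, so that $y_h^G(s)=x_h^G(s)-o_h(s)$.

\paragraph{Step 1: few models are deleted.}
Initially the disagreement is at most $3H$. Every round of the outer loop except the last starts with $I(G_0)>1/K$ and more than halves it. So there are at most $\ell$ rounds.

Fix a round and a step $h$. Let $F_1,\dots,F_n$ be the sets of models deleted at step $h$ in this round, in order, and let $t_1,\dots,t_n$ be the states that caused the deletions. The vectors $\xi_j=\hat x_h^{F_j}$ are nonnegative. They lie in the row space of $P^N_{h-1}$, or on a line if $h=1$. The sets $F_i$ are disjoint subsets of $G_0$, and those with $i>j$ are still present at deletion $j$. The deletion rule therefore gives
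\[
\xi_j(t_j)>\frac1{8H}\Big(\sum_{i>j}\xi_i(t_j)+\frac1K\sum_i\xi_i(t_j)\Big).
\]
By Lemma~\ref{lem:volume}, $n\le8dH\ell$. There are thus at most $8dH^2\ell^2$ deletions in all, each of weight at most $A/L$. Hence $\nu(G)\ge1-\alpha\ge1/2$.

\paragraph{Step 2: outliers carry a small share of the flow.}
Consider the last round, and put $\psi_h^M=(\sqrt{x_h^M}-\sqrt{\hat x_h^M})^2$. The function $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is convex and homogeneous, hence subadditive. This gives $\|\psi_{h+1}^M\|\le\ip{y_h^M}{D_h(N,\bar M)}$, while $\psi_1^M=0$. The objective minimized by $N$ has $\nu$-average $I(G_0)$. Therefore
\[
\sum_h\|\psi_h^G\|\le\sum_h\|\psi_h^{G_0}\|\le I(G_0)\le2I+1/K.
\]
Apply \eqref{eq:two}, then the exit condition of the inner loop, then \eqref{eq:two} again:
\[
o_h\le\frac1{4H}\Big(\hat x_h^G+\frac{\hat x_h^{G_0}}K\Big)+2\psi_h^G\le\frac{x_h^G}{2H}+3\psi_h^G+\frac{\hat x_h^{G_0}}{4HK}.
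\]
It follows that
\begin{equation}\label{eq:share}
\sum_h\Big\|\Big(o_h-\frac{x_h^G}{2H}\Big)_+\Big\|\le6I+\frac4K.
\end{equation}

\paragraph{Step 3: the policy tracks the flow within a constant factor.}
We claim that, for every $h$,
\begin{equation}\label{eq:sandwich}
y_h^G\le\bar q_h,\qquad \|(\bar q_h-4y_h^G)_+\|\le24I+16/K.
\end{equation}
Both $y_h^G$ and $\bar q_h$ split the mass at each state according to $\pi_h$. So $\bar q_h(s)\ge x_h^G(s)$ for all $s$ implies $\bar q_h\ge y_h^G$, which implies $\bar q_{h+1}(s)\ge x^G_{h+1}(s)$. The first claim follows by induction.

For the second, let $\kappa_h=2(1-\frac1{2H})^{-h}$, so that $\kappa_h\le4$ for $h\le H$. Let $a_h=\|(\bar q_h-\kappa_hy_h^G)_+\|$ and $a_0=0$. At every state,
\[
\bar q_h(s)-\kappa_hy_h^G(s)=\big(\bar q_h(s)-\kappa_{h-1}x_h^G(s)\big)+\kappa_h\Big(o_h(s)-\frac{x_h^G(s)}{2H}\Big).
\]
The positive part of the first bracket has norm at most $a_{h-1}$. For $h=1$ this holds because $\nu(G)\ge1/2$, and for $h>1$ because $\bar P_{h-1}$ is a Markov kernel. Summing over steps and using \eqref{eq:share} proves \eqref{eq:sandwich}.

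\paragraph{Step 4: the error controls the disagreement.}
Let $f_h=\EE_\nu D_h(M,M^*)\le3$, so that $E=\sum_h\ip{q_h^\pi}{f_h}$. Convexity gives $D_h(\bar M,M^*)\le f_h$, and the triangle inequality then gives $u_h\le4f_h$. By Lemma~\ref{lem:change}, $\|(\bar q_h-2q_h^\pi)_+\|\le14E$. Together with \eqref{eq:sandwich}, this yields
\begin{equation}\label{eq:ebar}
\bar E:=\sum_h\ip{\bar q_h}{f_h}\le2E+42HE\le44HE,\qquad I\le4\bar E.
\end{equation}

\paragraph{Step 5: proof of (i).}
Consider the policy that follows $\pi^M$ and stops when $M$ is an outlier. Its occupancy in $\bar M$ is $y^M$, and its risk in $M$ is at most $\beta$. On the support of $y_h^M$ we have $D_h(M,\bar M)\le Lu_h$. Lemma~\ref{lem:change} gives
\[
\sum_h\ip{y_h^M}{g_h^{\bar M}}\le4\beta+30HL\sum_h\ip{y_h^M}{u_h}.
\]
Sum this over $G$ with weights $\nu$ and use \eqref{eq:sandwich}:
\[
\rho^{\bar M}(\pi)\le16\beta+120HLI+H(24I+16/K).
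\]
Lemma~\ref{lem:change} also gives $\rho(\pi)\le4\rho^{\bar M}(\pi)+30HE$. Now (i) follows from \eqref{eq:ebar} and the value of $L$.

\paragraph{Step 6: proof of (ii).}
Define
\[
\tilde y_h^M(s,a)=\min\{x_h^M(s),\mu_h(s)\}\,\pi^M_h(a\mid s)\,\II\{M\in G\setminus O_h(s)\}.
\]
Then $\EE_\nu\tilde y_h^M\le y_h^G\le\bar q_h$. Since $y_h^MP_h\le\mu_{h+1}$, the mass above the envelope satisfies
\[
\chi:=\sum_h\sum_{M\in G}\nu(M)\|(x_h^M-\mu_h)_+\|\le\sum_{h<H}\ip{y_h^G}{\TV_h(\bar M,M^*)}\le\sqrt{H\bar E}.
\]
Splitting each flow at the envelope gives
\[
\sum_h\|o_h\|\le\chi+\sum_h\|\mu_h\|\frac AL\le\chi+\alpha.
\]
The same splitting, followed by Cauchy--Schwarz first over $M$ and then over $(h,s,a)$, gives
\begin{align*}
\Sigma:=\sum_{h<H}\sum_{M\in G}\nu(M)\ip{y_h^M}{\TV_h(M,\bar M)}
&\le\chi+\sum_h\EE_\nu\big\langle\tilde y_h^M,\sqrt{D_h(M,\bar M)}\big\rangle\\
&\le\chi+\sum_{h,s,a}\sqrt{\mu_h(s)\,y_h^G(s,a)\,u_h(s,a)}\ \le\ \chi+\sqrt{dAHI}.
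\end{align*}
From one step to the next, $\|(q_h^{\pi^M,M}-y_h^M)_+\|$ grows by at most $\ip{y_h^M}{\TV_h(M,\bar M)}$ plus the mass that is stopped at the new step. The models outside $G$ have weight at most $\alpha$, and replacing $y$ by $\tilde y$ costs at most $\chi$. Hence
\[
\EE_\nu\|(q_h^{\pi^M,M}-\tilde y_h^M)_+\|\le\alpha+\sum_j\|o_j\|+\Sigma+\chi\le2\alpha+5\sqrt{dAH\bar E}.
\]
By \eqref{eq:ebar}, this is at most $2\alpha+34H\sqrt{dAE}$.

\paragraph{Step 7: proof of (iii).}
Rewards lie in $[0,1]$, so (ii) gives $V^{\pi,\bar M}\ge\EE_\nu V^{\pi^M,M}-H(2\alpha+34H\sqrt{dAE})$. Lemma~\ref{lem:change} gives $V^\pi\ge V^{\pi,\bar M}-H\sqrt{7E}$. Finally, $37H\sqrt{dAE}\le2\alpha+O(dAH^2E/\alpha)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first analyze the update \eqref{eq:update}, for both algorithms. Write
\[
E_k(M)=\sum_h\ip{q_h^{\pi^k}}{D_h(M,M^*)},\qquad E_k=\EE_{M\sim p_k}E_k(M)=\Err(p_k,\pi^k).
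\]

\begin{lemma}\label{lem:weights}
Let $\eta\in(0,1]$. Suppose that $\pi^k$ and $b_k:\cM\to[0,1]$ are determined before episode $k$. With probability at least $1-\delta$, the following hold together:
\begin{align}
&\eta\sum_kb_k(M^*)+\frac1{20H}\sum_kE_k\le\iota+2\eta\sum_k\EE_{p_k}b_k,\label{eq:w1}\\
&\sum_kE_k(\hat M)\le20H\iota\quad\text{for every maximizer $\hat M$ of }\textstyle\prod_k\lambda_k,\label{eq:w2}\\
&C_2(K)\le2\sum_k\rho(\pi^k)+H\iota.\label{eq:w3}
\end{align}
\end{lemma}

\begin{proof}
Let $\EE_k$ denote expectation given the history before episode $k$. Fix $M$. Put $\Lambda=\lambda_k(M)/\lambda_k(M^*)$ and $X=\sum_hD_h(M,M^*)(s_h^k,a_h^k)\in[0,3H]$.

Consider the factors of $\Lambda^2$ at step $h$, given $(s_h^k,a_h^k)$. If $t$ is the transition part of $D_h$, the transition factor has mean $1-t/2\le e^{-t/8}$. If $\Delta=c_h^M-c_h$, the cost factor is $\exp(-\Delta^2/4+\zeta_h\Delta/2)$, whose mean is at most $e^{-\Delta^2/8}$. Hence $\EE_k[\Lambda^2e^{X/8}]\le1$. On $[0,3H]$ we have $e^{-X/8}\le e^{-X/(8H)}\le1-X/(10H)$. By the AM--GM inequality,
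\begin{equation}\label{eq:lr}
\EE_k\Lambda\le\tfrac12\EE_k[\Lambda^2e^{X/8}]+\tfrac12\EE_ke^{-X/8}\le1-\frac{E_k(M)}{20H}.
\end{equation}

Let $W_k=|\cM|^{-1}\sum_M\prod_{i<k}e^{\eta b_i(M)}\lambda_i(M)/\lambda_i(M^*)$. Since $1\le e^x\le1+2x$ on $[0,1]$, \eqref{eq:lr} gives
\[
\EE_k[W_{k+1}/W_k]\le\exp\big(2\eta\,\EE_{p_k}b_k-E_k/(20H)\big).
\]
Moreover $W_1=1$ and $W_{K+1}\ge|\cM|^{-1}\exp(\eta\sum_kb_k(M^*))$. Markov's inequality for the resulting supermartingale proves \eqref{eq:w1} with probability $1-\delta/3$.

By \eqref{eq:lr}, for each $M$ the product $\prod_ke^{E_k(M)/(20H)}\lambda_k(M)/\lambda_k(M^*)$ has mean at most one. With probability $1-\delta/3$, all these products are at most $e^\iota$. This proves \eqref{eq:w2}.

The squared violation $Y_k$ of episode $k$ lies in $[0,H]$, so $\EE_ke^{Y_k/H}\le e^{2\rho(\pi^k)/H}$. Markov's inequality proves \eqref{eq:w3} with probability $1-\delta/3$.
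\end{proof}

We now prove the theorem. Almost surely $M^*$ stays in the support of $p_k$. The model of lowest value in the support has $w_k=1$, so $v_{M_k}-\gamma H/w_k(M_k)\ge-\gamma H$. It follows that $\gamma/w_k(M_k)\le2$, and so $\alpha_k\le1/2$ as required. Since $\nu_k\le p_k/w_k(M_k)$,
\begin{equation}\label{eq:cancel}
\Err(\nu_k,\pi^k)/\alpha_k\le4E_k/\gamma.
\end{equation}
For every $t\in[0,1]$ we have $p_k\{M:w_k(M)\le t\}\le t$. Therefore
\[
\EE_{p_k}b_k\le\int_0^1\min\{1,\gamma/t\}\,dt=\gamma\log(e/\gamma).
\]
So the right side of \eqref{eq:w1} is at most $3\iota$, and
\begin{equation}\label{eq:sums}
\sum_kE_k\le60H\iota,\qquad \sum_kb_k(M^*)\le3\iota+3K\gamma\log(e/\gamma).
\end{equation}

\paragraph{Regret.} By Lemma~\ref{lem:consensus}(iii), \eqref{eq:cancel} and the choice of $M_k$,
\[
V^{\pi^k}+O\Big(\frac{dAH^3E_k}\gamma\Big)\ge v_{M_k}-\frac{\gamma H}{w_k(M_k)}\ge V^*-\frac{\gamma H}{w_k(M^*)}.
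\]
The regret of an episode is also at most $H$. Hence it is at most $Hb_k(M^*)+O(dAH^3E_k/\gamma)$. Summing and using \eqref{eq:sums} proves the regret bound.

\paragraph{Violation.} By Lemma~\ref{lem:consensus}(i) and \eqref{eq:cancel}, $\rho(\pi^k)\le64\beta+O(dAH^4\ell^2E_k/\gamma+H/K)$. Summing and using \eqref{eq:sums} and \eqref{eq:w3} proves the bound on $C_2(K)$. \qed

\subsection{Proof of Theorem~\ref{thm:rfe}}\label{app:rfe}

The condition on $K$ gives $\eta\le1$. We work on the event of Lemma~\ref{lem:weights}.

\paragraph{Exploration.} Let $\tilde y^{M,k}$ be the functions of Lemma~\ref{lem:consensus}(ii) in episode $k$. Put $Z_h^k=\EE_{p_k}\tilde y_h^{M,k}$, which is at most both $\bar q_h^k$ and $\mu_h$. We have $(\tilde y_h^{M,k}-\bar Q_h^k)_+\le\tilde y_h^{M,k}\,\II\{\bar Q_h^k<\mu_h\}$. By the lemma and the AM--GM inequality,
\[
\EE_{p_k}b_k\le4\gamma+\frac{150\,dAH^2E_k}\gamma+\frac1H\sum_{h,s,a}Z_h^k(s,a)\,\II\{\bar Q_h^k(s,a)<\mu_h(s)\}.
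\]
For fixed $(h,s,a)$, the indicator vanishes once $\sum_{i<k}Z_h^i(s,a)\ge K\mu_h(s)/B$. So the last term, summed over $k$, is at most $dA(K/B+1)\le2\gamma K$. Substituting into \eqref{eq:w1} gives
\[
\eta\sum_kb_k(M^*)+\frac1{20H}\sum_kE_k\le13\iota+\frac{300\,\eta dAH^2}\gamma\sum_kE_k.
\]
The last coefficient is at most $1/(40H)$. Thus $\sum_kE_k\le520H\iota$ and $\sum_kb_k(M^*)\le13\gamma K$.

Lemma~\ref{lem:consensus}(i) now gives $\sum_k\rho(\pi^k)=O(\Gamma/\gamma)$, and \eqref{eq:w3} bounds $C_2(K)$. Since $\bar Q^k$ is nondecreasing in $k$, we also have
\begin{equation}\label{eq:covered}
\sum_h\|(q_h^{\pi}-\bar Q_h^{K+1})_+\|\le13\gamma H\qquad\text{for all }\pi\in\Pi.
\end{equation}

\paragraph{Policies in $\hat\Pi$ are safe and well estimated.} Let $Q=\frac BK\sum_kq^{\pi^k}$ and $\hat D_h=D_h(\hat M,M^*)$. Put $\sigma=BH\iota/K$, and note that $\sigma\le\gamma^2$. By \eqref{eq:w2}, $\sum_h\ip{Q_h}{\hat D_h}\le20\sigma$. Applying Lemma~\ref{lem:change} to each episode and summing gives
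\begin{equation}\label{eq:close}
\|(\bar Q_h^{K+1}-2Q_h)_+\|+\|(Q_h-2\hat Q_h)_+\|+\|(\hat Q_h-2Q_h)_+\|=O(\sigma)
\end{equation}
for every $h$, and also $\sum_k\rho^{\hat M}(\pi^k)=O(\Gamma/\gamma)$. Hence every $\pi\in\hat\Pi$ has
\[
\sum_h\ip{q_h^{\pi,\hat M}}{\hat D_h}=O(H\sigma),\qquad \rho^{\hat M}(\pi)=O\Big(\frac{B\Gamma}{\gamma K}\Big).
\]
One more use of Lemma~\ref{lem:change} gives $\rho(\pi)=O(B\Gamma/(\gamma K))$, which is the claimed risk bound. It also gives $|V^\pi-V^{\pi,\hat M}|=O(H\sqrt{H\sigma})=O(\gamma H^2)$ for every reward.

\paragraph{$\hat\Pi$ contains a nearly optimal policy.} Fix any $\pi^*\in\Pi$, with occupancy $q^*$. By \eqref{eq:covered} and \eqref{eq:close}, both $\sum_h\|(q_h^*-2Q_h)_+\|$ and $\sum_h\|(q_h^*-4\hat Q_h)_+\|$ are $O(\gamma H)$. Splitting $q^*$ at $2Q$ and using Cauchy--Schwarz,
\[
\sum_{h<H}\ip{q_h^*}{\TV_h(\hat M,M^*)}\le O(\gamma H)+\sqrt{40H\sigma}=O(\gamma H).
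\]

We build a policy $\pi$, with occupancy $\hat q$ in $\hat M$, one step at a time. Suppose that $\hat q_h(s)\le4\hat Q_h(s)$ for all $s$. This holds for $h=1$ because $B\ge1$. Choose $\pi_h(\cdot\mid s)$ so that
\[
\min\{\hat q_h(s)\pi_h^*(a\mid s),\,4\hat Q_h(s,a)\}\le\hat q_h(s,a)\le4\hat Q_h(s,a).
\]
This is possible because the lower bounds sum to at most $\hat q_h(s)$ and the upper bounds sum to at least $\hat q_h(s)$. Applying $P_h^{\hat M}$ gives the hypothesis at step $h+1$. Thus $\pi\in\hat\Pi$.

The deficit $\|(q_h^*-\hat q_h)_+\|$ grows by at most $\|(q_h^*-4\hat Q_h)_+\|$ when actions are chosen. It grows by at most $\ip{q_h^*}{\TV_h(\hat M,M^*)}$ in the following transition. So it is $O(\gamma H)$ at every step, and $V^{\pi,\hat M}\ge V^{\pi^*}-O(\gamma H^2)$ for every reward. Since $\hat\pi$ is optimal in $\hat M$ over $\hat\Pi$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

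\paragraph{Construction.} Let $J=\lceil\log_2d\rceil$ and $H'=H-J-2\ge H/2$. Let $\cX$ be a set of $128AK^2$ contexts. In the first $J$ steps the agent walks down a binary tree to one of $d$ rooms. From room $j$ it moves to the state $(j,x)$, where $x$ is uniform on $\cX$. It then takes one more action and enters one of three absorbing states, where it spends the last $H'$ steps.

Action $0$ leads to an idle state. Each of the actions $1,\dots,A-1$ is a \emph{try}, and leads either to the goal (a \emph{success}) or to the cliff (a \emph{crash}). The goal has reward one and the cliff has cost one. All other rewards and costs are zero. The transition rows of states that cannot occur at a given step are copies of a row that can. Then every kernel has rank at most $d$.

Let $p=1/(n(A-1))\le1/2$ and $N=m/p$. In the model $M_0$, every try succeeds with probability $p$. For a room $j$ and a function $f:\cX\to\{1,\dots,n(A-1)\}$, the model $M_{j,f}$ differs from $M_0$ only in room $j$. There, action $a$ succeeds at $x$ exactly when $f(x)=a$. All these models are feasible. Let $\varphi_f$ be the fraction of contexts with $f(x)\le A-1$.

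A \emph{pattern} is a list of $t\le N$ tries at distinct contexts, together with their outcomes, of which $i\le m$ are successes. A uniformly random $f$ agrees with it with probability $p^i(1-p)^{t-i}\ge(p/4)^m$. There are at most $(3A|\cX|)^N$ patterns. Draw
\[
F=\big\lceil16N(4/p)^m\log(3A|\cX|)\big\rceil
\]
functions independently and uniformly. By the Chernoff bound, the fraction that agrees with a given pattern is below half its mean with probability at most $(3A|\cX|)^{-2N}$. A given function has $\varphi_f<3/(4n)$ with probability at most $e^{-|\cX|/(32n)}\le1/(2F)$. By a union bound there is a list of $F$ functions for which neither event ever occurs.

Let $\cM$ consist of $M_0$ and the models $M_{j,f}$ with $f$ in this list. Then $\log|\cM|=O(m\log(AK))$. Since $\varphi_f\ge3/(4n)\ge p$, we have $V^*=H'\varphi_f$ in $M_{j,f}$, and no policy earns more.

\paragraph{Few crashes imply few successes.} Consider an algorithm that runs for at most $2K$ episodes and has at most $dN/64$ expected crashes in $M_0$. Let $Y$ be its total number of successes. We claim that
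\begin{equation}\label{eq:few}
\Pr(Y\le dm)\ge7/16\quad\text{in some model }M_{j,f}.
\end{equation}
In $M_0$ the expected number of tries is at most $dN/32$, so $\EE Y\le dm/32$. Some room $j$ has at most $N/32$ expected tries and at most $m/32$ expected successes. Consider the event that no context repeats, that $Y\le dm$, and that room $j$ has at most $N$ tries and at most $m$ successes. Each of these four conditions fails with probability at most $1/32$. So the event has probability at least $7/8$ in $M_0$.

For a transcript in this event, the tries in room $j$ form a pattern. Its likelihood ratio between $M_{j,f}$ and $M_0$ is $\II\{f\text{ agrees with the pattern}\}/(p^i(1-p)^{t-i})$. The average of this ratio over the list is at least $1/2$. This proves \eqref{eq:few}.

Each crash adds $H'$ to the violation. An algorithm as in the theorem therefore has at most $dAnm/200\le dN/128$ expected crashes in $M_0$.

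\paragraph{Part 1.} Take the model given by \eqref{eq:few} and write $\varphi=\varphi_f$. Let $\sigma_k\le\varphi$ be the probability of a success in episode $k$, given the past. Then $R(K)=H'\sum_k(\varphi-\sigma_k)$, and every term is nonnegative. Also $\EE(Y-\sum_k\sigma_k)^2\le K\varphi$. Restricting to the event $\{Y\le dm\}$ and using $K\varphi\ge300dm$ gives
\[
\EE[R(K)]\ge H'\Big(\frac7{16}(K\varphi-dm)-\sqrt{K\varphi}\Big)\ge\frac{H'K\varphi}3\ge\frac T{8n}.
\]

\paragraph{Part 2.} Extend the algorithm by running its output for $40dnm\le K$ further episodes, stopping at the first crash. This adds at most one crash, and $dN\ge128$, so \eqref{eq:few} applies to the extended algorithm.

In $M_{j,f}$, an output that meets both requirements succeeds with probability at least $\varphi_f-1/(4n)\ge1/(2n)$ per episode. Over $40dnm$ episodes it crashes with probability at most $1/10$. Its expected number of successes is at least $20dm$, so by the Chernoff bound it has at most $dm$ successes with probability below $1/100$. If the output met both requirements with probability at least $9/10$ in every model, we would have $\Pr(Y\le dm)\le0.21$ in every $M_{j,f}$. This contradicts \eqref{eq:few}. \qed

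\subsection{Proof of Theorem~\ref{thm:cover}}

Let $n=2^{H-2}=\sqrt K$. From $s_1$, either action leads with probability $1/n$ to the root of a deterministic binary tree, and otherwise to a safe absorbing state. The $n$ leaves are reached at step $H$. In model $j$, every leaf except leaf $j$ has cost one, and all other states have cost zero. Each model is feasible. At each step, the tree and the absorbing state each contribute at most $2$ to the coverability.

Draw $j$ uniformly. The episodes in which the agent enters the tree are independent of $j$ and of the algorithm. Their number is binomial with median $n$, so it is at least $n/2$ with probability at least $1/2$. Given these episodes, the first $n/2$ entries all miss leaf $j$ with probability at least $1/2$, because a miss reveals only that the visited leaf is wrong. Hence the average of $\EE[C(K)]$ over $j$ is at least $n/8$. \qed

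\section{Technical Lemmas}

\begin{lemma}\label{lem:volume}
Let $\xi_1,\dots,\xi_n\in[0,\infty)^{\cS}$ span a space of dimension at most $d$, and let $\theta\in(0,1]$. Suppose that for each $j$ some $t_j\in\cS$ satisfies
\[
\xi_j(t_j)>\theta\Big(\sum_{i>j}\xi_i(t_j)+\frac1K\sum_{i=1}^n\xi_i(t_j)\Big).
\]
Then $n\le(d/\theta)\log_2(1+K)$.
\end{lemma}

\begin{proof}
Measure volume in the span of the vectors. Using Minkowski sums of segments, put $Z=\sum_i[0,\xi_i]$ and $Z_j=\frac1KZ+\sum_{i\ge j}[0,\xi_i]$. Then $Z_1=(1+K)Z_{n+1}$, so the ratio of their volumes is at most $(1+K)^d$.

On $Z_{j+1}$, the coordinate $t_j$ ranges over an interval shorter than $\xi_j(t_j)/\theta$. So every chord of $Z_{j+1}$ parallel to $\xi_j$ is shorter than $\|\xi_j\|_2/\theta$. Adding the segment $[0,\xi_j]$ lengthens each such chord by $\|\xi_j\|_2$. By Fubini's theorem, $\operatorname{vol}Z_j\ge(1+\theta)\operatorname{vol}Z_{j+1}$. Hence $(1+\theta)^n\le(1+K)^d$. The claim follows because $\log_2(1+\theta)\ge\theta$.
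\end{proof}

\begin{lemma}\label{lem:envelope}
For every $h$, $\|\mu_h\|\le d$.
\end{lemma}

\begin{proof}
The case $h=1$ is trivial. Otherwise choose, among the rows of $P_{h-1}$, a basis of the row space with maximal determinant. This is a barycentric spanner \cite{ak}: by Cramer's rule, every row is a combination of the basis with coefficients in $[-1,1]$. So every row is bounded pointwise by one fixed sum of at most $d$ probability vectors.
\end{proof}

\begin{lemma}\label{lem:change}
Let $M$ and $M'$ be any two models, not necessarily of low rank. Consider a Markov policy that may also stop at some states. Let $q,q'$ be its occupancies and $\rho,\rho'$ its risks in the two models. Put $E=\sum_h\ip{q_h}{D_h(M,M')}$. Then for every $h$,
\[
\|(q_h-q_h')_+\|\le\sqrt{7E},\qquad\|(q_h-2q_h')_+\|\le14E,\qquad\rho\le4\rho'+30HE.
\]
The same bounds hold, with the same $E$, when primed and unprimed quantities are exchanged.
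\end{lemma}

\begin{proof}
We use the subadditivity of the squared Hellinger distance $\mathsf H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, due to Jayram \cite{jayram}, in the form of \cite[Lemma D.2]{fhqr}. If $P$ and $Q$ are two laws of a sequence $(X_1,\dots,X_n)$, with conditional kernels $P_i$ and $Q_i$, then
\[
\mathsf H^2(P,Q)\le7\,\EE_P\sum_i\mathsf H^2\big(P_i(\cdot\mid X_{<i}),Q_i(\cdot\mid X_{<i})\big).
\]
Apply this to the two trajectory laws, with stopping represented by an absorbing symbol. By data processing, the laws at step $h$ have squared Hellinger distance at most $7E$. This gives the first bound in both directions, and with \eqref{eq:two} the second.

Write $g=g^M$ and $g'=g^{M'}$. Both lie in $[0,1]$, and each is at most twice the other plus $2D_h(M,M')$. Therefore
\begin{align*}
\rho&\le2\sum_h\ip{q_h}{g_h'}+2E\le4\rho'+28HE+2E,\\
\rho'&\le2\sum_h\ip{q_h}{g_h'}+14HE\le4\rho+4E+14HE.\qedhere
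\end{align*}
\end{proof}

\end{document}
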